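\documentclass[pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,braket,mathrsfs,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{method}{Algorithm}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\title{The Price of Coupling in Quantum Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum gradient descent of Nghiem [arXiv:2412.18309] keeps its iterate on the diagonal of a block-encoded matrix. It handles exponentially many variables when they do not interact, at a cost exponential in the number of steps $T$. We ask what it costs to let them interact, by adding a graph Laplacian to a sum of polynomial potentials. We show that each coordinate of the $T$-th iterate is exactly a quadratic form in the inverse of an explicit symmetric matrix, and we turn this identity into an algorithm that is polylogarithmic in the precision and needs no weak nonlinearity. On every graph, a convex quartic potential takes $\widetilde{\Oc}(\sqrt T)$ queries to the initial point, and every convex polynomial potential takes polynomially many. The quartic double well takes $\Theta(\lambda^T)$ queries, where $\lambda$ is the Lipschitz constant of one step. Both quartic bounds are optimal already for one variable, so coupling is free. This fails in degree six. A sextic double well with the same $\lambda$ takes $\Theta(\lambda^T)$ queries without coupling and $\Omega(\lambda^{(1+c)T})$ on a tree, with $c>0$, although its trajectories never separate faster than $\lambda^T$.
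\end{abstract}
\maketitle

\section{Introduction}
Quantum computers act linearly, while most iterative methods are nonlinear. The quantum singular value transformation (QSVT) \cite{gslw} bridges this gap for one step, by applying a polynomial to a block-encoded matrix. Repeating the step is expensive. Each round calls the previous one several times, so the costs multiply. This is why quantum gradient descent for polynomials \cite{rebentrost} is exponential in the number of iterations, unlike its counterpart for quadratic objectives \cite{kp}.

Nghiem \cite{nghiem} proposed to store the iterate $\xbf$ as a block encoding of $\diag(\xbf)$. All $n$ coordinates may then have constant size, and a separable objective $\sum_i F(x_i)$ is processed with only logarithmic dependence on $n$. Such an objective, however, is just $n$ independent problems in one variable. The simplest way to tie them together is to penalize differences along the edges of a graph, as one does in graph regularization and in phase-field models.

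In this work, we ask how much this coupling adds to the cost. One might expect it to add nothing, because it only averages neighboring coordinates, and averaging does not increase distances in the maximum norm. The answer turns out to depend on the potential $F$, as Table~\ref{tab} shows. Our upper bounds use the effect of a gradient step on distances between \emph{matrices}. For a quartic potential, the step expands these no more than it expands distances between numbers. Our lower bound shows that a graph can exploit a larger expansion on matrices, even though every matrix in the problem is diagonal.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{llll}
Potential $F(x)$ & Precision & No coupling & Worst graph\\ \hline
$x^4$ & $c/\sqrt T$ & $\widetilde\Theta(\sqrt T)$ & $\widetilde\Theta(\sqrt T)$\\
$x^4-x^2/2$ & $1/4$ & $\Theta(\lambda^T)$ & $\Theta(\lambda^T)$\\
$8x^6/3-x^2/2$ & $1/4$ & $\Theta(\lambda^T)$ & $\Omega(\lambda^{(1+c)T})$
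\end{tabular}
\end{ruledtabular}
\caption{Queries needed for $T$ steps of Eqn.~\eqref{split} with a fixed step size $0<\eta\le1/5$. Here $\lambda=1+\eta$, the letter $c$ denotes small positive constants, and a tilde hides logarithmic factors.}
\label{tab}
\end{table}

Section~\ref{sec:review} states the problem and reviews earlier results. Section~\ref{sec:main} builds the algorithm (Theorem~\ref{thm:generic}), applies it to quartic and convex potentials (Theorems~\ref{thm:quartic} and~\ref{thm:convex}), and proves the lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:discussion} discusses the scope of these results, and Section~\ref{sec:conclusion} concludes. The known tools that we use are stated in the Appendix.

\section{Review of Diagonal Gradient Descent and Previous Work}
\label{sec:review}
Let $I=[-1/2,1/2]$ and $\mathscr D=I^n$. Fix a real polynomial $F$ and a step size $\eta>0$. For a symmetric stochastic matrix $W$, which we regard as a weighted graph, and a vector $\bbf$, consider
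\begin{align}
f(\xbf)=\sum_{i=1}^nF(x_i)+\frac1{2\eta}\xbf^\top(\Ibb-W)\xbf-\bbf^\top\xbf .
\end{align}
A gradient step on each of the three terms in turn gives
\begin{align}
\xbf_{t+1}=W g(\xbf_t)+\eta\bbf,\qquad g(x)=x-\eta F'(x),
\label{split}
\end{align}
where scalar functions act entrywise. This is our main iteration. For quartic $F$ we also treat the simultaneous step
\begin{align}
\xbf_{t+1}=\xbf_t-\eta\nabla f(\xbf_t)=W\xbf_t-\eta F'(\xbf_t)+\eta\bbf .
\label{plain}
\end{align}
When $W=\Ibb$ and $\bbf=0$, both reduce to the iteration in Algorithm~3 of \cite{nghiem}. We always assume that the iteration maps $\mathscr D$ into itself. We write $x_{i,t}$ for the $i$-th coordinate of $\xbf_t$, and $g^k$ for the $k$-fold composition of $g$.

The task is to turn any exact block encoding of $\diag(\xbf_0)$, with $\xbf_0\in\mathscr D$ unknown, into an $\epsilon$-approximate block encoding of $\diag(\xbf_T)$, where $\epsilon\le1/4$. A \emph{query} is one controlled use of the input or its inverse. For gate counts, $\mathcal G$ bounds the size of circuits that compute $b_i$ and that map $\ket i\ket0$ to $\ket i\sum_j\sqrt{W_{ij}}\ket j$. On a periodic grid or a hypercube, with an explicit $\bbf$, we have $\mathcal G=\poly(\log n)$ and no oracle for $f$ is involved. Constants may depend on $F$ and $\eta$, but never on $n,W,\bbf,T$ or $\epsilon$.

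Without coupling, Ref.~\cite{nghiem} nests one QSVT circuit per step and pays a factor of order $\deg(F')\log(1/\epsilon)$ each time. With coupling, only its generic algorithm applies, and the factor per step exceeds $n^2$. The quantum Kolmogorov--Arnold networks of Ivashkov et al.~\cite{qkan} alternate averages and univariate polynomials in the same encoding. They avoid the dependence on $n$, but their cost is still the product of the degrees of the layers.

A second line of work treats such iterations as dynamical systems. For $F=x^4-x^2/2$, Eqn.~\eqref{plain} is a discretized Allen--Cahn equation, which Liu et al.~\cite{rd} solve by Carleman linearization \cite{liu} when linear dissipation dominates the nonlinearity. Recent work extends this approach to discrete maps, shifted expansion points and fast-forwarding \cite{wuli,pivot,lian}, under conditions that make a truncated expansion converge. Strong nonlinearity can also be handled in the presence of noise \cite{bravyi}. The exponential lower bounds of \cite{liu,bw,ameri} come from state discrimination: two nearby inputs are driven apart. Quantum estimation of a nested expectation, at fixed depth, is studied in \cite{blanchet}.

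Our construction borrows several ideas. Writing a polynomial as a Schur complement of a symmetric pencil is standard in noncommutative algebra \cite{hmv}. Evaluating a formula by scattering off a tree goes back to Farhi, Goldstone and Gutmann \cite{fgg}. Our circuit is the transducer circuit of Belovs, Jeffery and Yolcu \cite{bjy} with a different final clock state, and Laneve \cite{laneve} has related that formalism to quantum signal processing. Factoring divided differences is the classical way to bound operator Lipschitz constants \cite{ap}.

\section{A Framework for Coupled Quantum Gradient Descent}
\label{sec:main}
\subsection{Generic case}
Fix nonconstant real polynomials $g_1,\dots,g_s$ and consider the recursion
\begin{align}
\xbf_{t+1}=\bbf_t+\sum_{k=1}^s a_{t,k}W_{t,k}\,g_k(\xbf_t),\qquad 0\le t<T.
\label{generic}
\end{align}
The matrices $W_{t,k}$ are row-stochastic. The real numbers $a_{t,k}$ and the entries of $\bbf_t$ are bounded by a constant, and every trajectory that starts in $\mathscr D$ stays there. Write $[g](x,y)=(g(x)-g(y))/(x-y)$, with $[g](x,x)=g'(x)$.

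\begin{definition}[Gain]
A polynomial $g$ of degree $d\ge1$ has gain $\Lambda$ if there are a real basis $\xi=(\xi_1,\dots,\xi_d)^\top$ of the polynomials of degree less than $d$ and a diagonal matrix $\sigma$ of signs such that
\begin{align}
[g](x,y)=\xi(x)^\top\sigma\,\xi(y),\qquad \|\xi(x)\|^2\le\Lambda\ \text{ for }x\in I .
\end{align}
\end{definition}
Every such $g$ has a finite gain. Indeed, the coefficient matrix of $[g]$ in the monomial basis is symmetric and anti-triangular with a nonzero antidiagonal, so it is congruent to a matrix of signs. The identity has gain $1$. Choose gains $\Lambda(g_k)$ and set
\begin{align}
\Lambda_t=\max\Big\{1,\sum_k|a_{t,k}|\Lambda(g_k)\Big\},\qquad P_t=\prod_{u<t}\Lambda_u,\qquad S=\sum_{t=0}^TP_t .
\end{align}

\textbf{One polynomial.} Choose $p\in\Rbb^d$ with $p^\top\xi\equiv1$. The polynomial
\[
x[g](x,y)-g(x)=y[g](x,y)-g(y)
\]
is symmetric and has degree less than $d$ in each variable. It therefore equals $\xi(y)^\top A\xi(x)$ for a symmetric matrix $A$. Comparing coefficients of $\xi(y)$ gives $(A-x\sigma)\xi(x)+g(x)p=0$, that is,
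\begin{align}
N(x)\begin{pmatrix}g(x)\\ \xi(x)\end{pmatrix}=\begin{pmatrix}1\\0\end{pmatrix},\qquad
N(x):=\begin{pmatrix}0&p^\top\\ p&A-x\sigma\end{pmatrix}.
\label{pencil}
\end{align}
Suppose that $N(x)$ annihilates $(v_0,v)$. Pairing with $(g(y),\xi(y))$ and using Eqn.~\eqref{pencil} at $y$ gives $v_0+(y-x)\xi(y)^\top\sigma v=0$ for all $y$. Hence $v_0=0$, and then $v=0$. With the rows of $N$ numbered $0,\dots,d$, we have proved the following.

\begin{lemma}
\label{lem:pencil}
The symmetric matrix $N(x)$ is invertible for every $x$, and $N(x)^{-1}\ket0=(g(x),\xi(x))$.
\end{lemma}

\textbf{The whole trajectory.} Say that a pair $(H,w)$ \emph{realizes} a number $y$ if $H$ is symmetric and invertible and $w^\top H^{-1}w=y$. Put $\omega=\|H^{-1}w\|^2$. We use three rules.
\begin{enumerate}
\item[(i)] The \emph{leaf} $H=\left(\begin{smallmatrix}0&1\\1&-y\end{smallmatrix}\right)$ with $w=\ket0$ realizes $y$, and $\omega=1+y^2$.
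\item[(ii)] If $(H_j,w_j)$ realizes $y_j$, then $\big(\bigoplus_j\operatorname{sgn}(a_j)H_j,\ \bigoplus_j\sqrt{|a_j|}\,w_j\big)$ realizes $\sum_ja_jy_j$, and $\omega=\sum_j|a_j|\omega_j$. Either sign may be used when $a_j=0$.
\item[(iii)] If $(H,w)$ realizes $y\in I$, then $g(y)$ is realized by
\[
H'=\begin{pmatrix}N(0)&C^\top\\ C&\bigoplus_{a=1}^d\sigma_aH\end{pmatrix},\qquad w'=\ket0 .
\]
Here $C\ket0=0$, and $C\ket a$ is the vector $w$ placed in the $a$-th summand.
\end{enumerate}
Rule (iii) holds because the Schur complement of the lower block is $N(y)$. The vector $H'^{-1}w'$ consists of $(g(y),\xi(y))$ followed by the vectors $-\sigma_a\xi_a(y)H^{-1}w$. Together with the block inversion formula, this gives
\begin{align}
\omega'\le\Lambda\omega+\Oc(1),\qquad \|H'^{-1}\|\le\|H^{-1}\|+\|N(y)^{-1}\|(1+\omega).
\label{norms}
\end{align}

Apply these rules along Eqn.~\eqref{generic}, with a separate leaf for each occurrence of a coordinate of $\xbf_0$ or $\bbf_t$. The result is a realization $(H,w)$ of $x_{i,T}$ with $\|w\|=\Oc(1)$. It depends on $\xbf_0$ only through diagonal entries $\pm x_{j,0}$ in the leaves, which we call the \emph{input entries}. By Eqn.~\eqref{norms}, we have $\omega=\Oc((t+1)P_t)$ at time $t$, and thus $\|H^{-1}\|=\Oc(T^2P_T)$.

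The matrix $H$ is huge, but it is easy to describe. A basis vector is a word of $\Oc(T\log 2n)$ bits that lists $i$ and then, level by level, a summand in (ii) and a row in (iii) or (i). We have $H=\Delta+\mathcal C+\mathcal C^\top$. The matrix $\Delta$ acts on the last symbol by one of the small diagonal blocks, times a sign computed from the word. The matrix $\mathcal C$ appends one level, in the superposition given by rule (ii). Its columns are orthogonal and bounded, so $\|H\|=\Oc(1)$. Let $H_0$ denote the matrix for $\xbf_0=0$, with diagonal entry $1$ on unused words. This description gives a block encoding of $H_0/\Oc(1)$ with $\poly(T,\mathcal G,\log n)$ gates and no queries.

The number of queries will depend on a different quantity. Call $\delta\in(0,1/2]$ a \emph{margin} if the following holds for all $i$ and all $\xbf_0\in\mathscr D$: when the input entries are changed independently by complex numbers of modulus at most $\delta$, the matrix $H$ stays invertible and $w^\top H^{-1}w$ changes by at most $1/2$.

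To find a margin, let $e_t$ bound the resulting change in every copy of a coordinate of $\xbf_t$, so that $e_0=\delta$. In rule (iii) the $d$ copies now have values $y+\varepsilon_a$ with $|\varepsilon_a|\le e_t$, and the Schur complement is $N(y)-\diag(0,\sigma_1\varepsilon_1,\dots,\sigma_d\varepsilon_d)$. By Lemma~\ref{lem:pencil}, $N(y)^{-1}$ is bounded on $I$. If $e_t$ is below a suitable constant, the Neumann series shows that the complement is invertible and that the realized value is
\begin{align}
g(y)+\sum_a\sigma_a\varepsilon_a\xi_a(y)^2+\sum_{a,a'}\sigma_a\sigma_{a'}\varepsilon_a\varepsilon_{a'}\xi_a(y)\xi_{a'}(y)\big(N(y)^{-1}\big)_{aa'}+\Oc(e_t^3).
\label{neumann}
\end{align}
Hence we may take $e_{t+1}=\Lambda_te_t(1+Ke_t)$ for a constant $K$. Let $\delta=c/S$ with $c$ small. Induction gives $e_t\le\delta P_t\exp(2K\delta S)\le2\delta P_t\le2c$. We collect these facts in a lemma.

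\begin{lemma}[Exact linearization]
\label{lem:linear}
The construction satisfies $x_{i,T}=w^\top H^{-1}w$. The condition number of $H$ is $\poly(S)$, and $c/S$ is a margin for some constant $c>0$.
\end{lemma}

\textbf{Reading off the value.} Let $\delta$ be any margin. Attach an ancilla register to each basis vector that carries an input entry. Two queries give a Hermitian unitary $B$ on the resulting \emph{private} space, whose block on the zero ancilla is the diagonal matrix $D$ of input entries (see the Appendix). Let $E$ project the ancilla onto zero and include the result in the space of $H$. Then $H=H_0+EBE^\dagger$. On $\mathbb C\oplus(\text{private space})$ define
\begin{align}
M=(w,E)^\dagger H_0^{-1}(w,E),\qquad V=(\Ibb+\mathrm iM)(\Ibb-\mathrm iM)^{-1},\qquad U=(1\oplus \mathrm iB)\,V .
\end{align}
The unitary $V$ does not depend on the input. In terms of the four blocks of $U$, put
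\[
\theta_0=U_{00},\qquad\theta_k=U_{01}U_{11}^{k-1}U_{10}\quad(k\ge1),\qquad\theta(z)=\sum_{k\ge0}\theta_kz^k .
\]
For $0<|z|<1$, the value $\theta(z)$ is the unique number such that $U(1,v)=(\theta(z),v/z)$ for some $v$. Unitarity gives $|\theta(z)|\le1$. Since $\theta$ is rational, this bound holds on the closed unit disc.

We now continue $\theta$ past $z=1$. For $|z-1|\le\rho:=\delta/2$ let
\[
B_z=\frac{2zB+\mathrm i(z^2-1)}{1+z^2}.
\]
From $B^2=\Ibb$ we get $B_z+\mathrm i=\mathrm izB(B_z-\mathrm i)$. Replacing $B$ by $B_z$ replaces $D$ by $(2zD+\mathrm i(z^2-1))/(1+z^2)$, which moves each input entry by at most $2|z-1|\le\delta$. Thus $u=(H_0+EB_zE^\dagger)^{-1}w$ exists, and $R=w^\top u$ is within $1/2$ of $x_{i,T}$. With $q=E^\dagger u$ we have $H_0u=w-EB_zq$, so $M(1,-B_zq)=(R,q)$. The definition of $V$ then gives
\[
V\big(1-\mathrm iR,\,-(B_z+\mathrm i)q\big)=\big(1+\mathrm iR,\,-(B_z-\mathrm i)q\big).
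\]
Consequently $U(1-\mathrm iR,v)=(1+\mathrm iR,v/z)$ for $v=-(B_z+\mathrm i)q$. It follows that $\theta=(1+\mathrm iR)/(1-\mathrm iR)$ where the two discs overlap, and hence on the whole small disc. In particular,
\begin{align}
|\theta(z)|\le4\ \text{ for }|z-1|\le\rho,\qquad \operatorname{Im}\theta(1)=\frac{2x_{i,T}}{1+x_{i,T}^2}.
\label{theta}
\end{align}

This continuation lets us sum the series quickly at $z=1$. Let $\ell=\lceil4/\rho\rceil$, and let $\nu$ be a sum of $L$ independent uniform elements of $\{1,\dots,\ell\}$. The number $\sum_{k\le\nu}\theta_k-\theta(1)$ is the $\nu$-th Taylor coefficient of $(\theta(z)-\theta(1))/(1-z)$. Cauchy's formula gives
\[
\mathbb E\sum_{k\le\nu}\theta_k-\theta(1)=\frac1{2\pi \mathrm i}\oint\frac{\theta(z)-\theta(1)}{1-z}\left(\frac{1-z^{-\ell}}{\ell(z-1)}\right)^{L}\frac{dz}z .
\]
We integrate over the boundary of the union of the two discs. There $|z|\ge1$ and $|z-1|\ge\rho$, so the bracket has modulus at most $\rho/(2|z-1|)\le1/2$. As $\oint\rho|z-1|^{-2}|dz|=\Oc(1)$, the right side is $\Oc(2^{-L})$.

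Finally, replace the summand $\mathbb C$ by clock states $\ket0,\dots,\ket m$, where $m=\ell L$. For $r=0,\dots,m$ in turn, apply $U$ to $\mathbb C\ket r\oplus(\text{private space})$. The amplitude from $\ket r$ to $\ket{r'}$ is $\theta_{r'-r}$ if $r'\ge r$, and zero otherwise. The matrix element from $\sum_r\ket r$ to $\sum_r\Pr[\nu=r]\ket r$ is therefore $\mathbb E\sum_{k\le\nu}\theta_k$. Each probability is at most $1/\ell$, so the product $\alpha$ of the norms of these two vectors is at most $\sqrt{L+1}$. Running the circuit controlled on $i$ yields the next lemma.

\begin{lemma}
\label{lem:clock}
With $\Oc(L/\delta)$ uses of $U$ one can block-encode $\Theta/\alpha$, where $\alpha\le\sqrt{L+1}$ is known and $\Theta$ is diagonal with $\operatorname{Im}\Theta_{ii}=2x_{i,T}/(1+x_{i,T}^2)+\Oc(2^{-L})$.
\end{lemma}

\begin{method}[Coupled quantum gradient descent]
\label{alg}
\end{method}
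Let $\delta$ be a margin, and let $L$ be a sufficiently large multiple of $\log(1/\epsilon)$. The operations on block encodings below are those of Lemma~\ref{lem:tools}.
\begin{enumerate}
\item Block-encode $M$ by inverting $H_0$. Block-encode $V=2(\Ibb-\mathrm iM)^{-1}-\Ibb$ by a second inversion, and remove its normalization by oblivious amplitude amplification. For error $\epsilon'$, this takes $\poly(S,\mathcal G,\log n,\log(1/\epsilon'))$ gates and no queries. We let $\epsilon'$ be $\epsilon/2$ divided by the total number of uses of $V$.
\item Apply Lemma~\ref{lem:clock}. A linear combination of the circuit and its inverse block-encodes $\operatorname{Im}\Theta/\alpha$. This takes $\Oc(L/\delta)$ queries.
\item Remove $\alpha$ by amplification, which is possible because $\|\operatorname{Im}\Theta\|\le4/5+\Oc(2^{-L})$. This multiplies the cost by $\Oc(L^{3/2})$.
\item The inverse of $x\mapsto2x/(1+x^2)$ is $(1-\sqrt{1-u^2})/u$. This function is odd, and its Taylor coefficients are nonnegative with sum $1$. Its truncation at degree $\Oc(L)$ is thus bounded by $1$ on $[-1,1]$ and has error $2^{-L}$ on $[-0.9,0.9]$. Apply this polynomial by QSVT, which multiplies the cost by $\Oc(L)$.
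\end{enumerate}
The output is an $\epsilon$-approximate block encoding of $\diag(\xbf_T)$, obtained with $\Oc(\delta^{-1}\log^4(1/\epsilon))$ queries. The margin of Lemma~\ref{lem:linear} gives our general result.

\begin{theorem}
\label{thm:generic}
The recursion \eqref{generic} can be carried out to error $\epsilon$ with $\Oc(S\log^4(1/\epsilon))$ queries and $\poly(S,\mathcal G,\log n,\log(1/\epsilon))$ gates.
\end{theorem}

\subsection{Quartic and convex potentials}
\label{sec:quartic}
Let $F$ be a quartic with positive leading coefficient. Assume that $g$ is nondecreasing on $I$, which is the usual condition $\eta\max_IF''\le1$. Let $x_*$ minimize $F''$ over $\Rbb$ and put $u=x-x_*$. Then
\[
g(x)=g(x_*)+\lambda u-\beta u^3,\qquad\lambda=1-\eta\min_{\Rbb}F'',\qquad\beta>0,
\]
and $3\beta u^2\le\lambda$ on $I$. The divided difference is $\lambda-\beta(u^2+uu'+u'^2)$, and it is factored by
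\begin{align}
\xi=\Big(\sqrt\lambda-\frac{\beta u^2}{\sqrt\lambda},\ \sqrt\beta\,u,\ \frac{\beta u^2}{\sqrt\lambda}\Big)^{\!\top},\qquad\sigma=\diag(1,-1,-1).
\end{align}
On $I$ we have
\begin{align}
\|\xi\|^2=\lambda-\beta u^2+\frac{2\beta^2u^4}\lambda\le\lambda-\frac{\beta u^2}3 .
\label{slack}
\end{align}
So $g$ has gain $\lambda$. Although one step calls the previous one three times, the three calls have total weight at most $\lambda$. If $\lambda>1$, then $S=\Oc(\lambda^T)$.

If $F$ is convex on $\Rbb$, then $\lambda\le1$ and $S=T+1$. Here the slack in Eqn.~\eqref{slack} gives a larger margin. At $y=x_*$ only $\xi_1$ is nonzero, so the quadratic term in Eqn.~\eqref{neumann} is a multiple of $\varepsilon_1^2$. Taking all $\varepsilon_a$ equal shows that this multiple is $g''(x_*)/2=0$. The coefficients are smooth in $y$, so the quadratic term is $\Oc(|u|e_t^2)$ on $I$. For suitable constants $K_1,K_2$, the change after one step is thus at most
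\[
e_t\big(1-\beta u^2/3+K_1|u|e_t+K_1e_t^2\big)\le e_t(1+K_2e_t^2).
\]
With $\delta=c/\sqrt T$, induction gives $e_t\le\delta\exp(4K_2T\delta^2)\le2\delta$. We may therefore run Algorithm~\ref{alg} with this margin.

The simultaneous step \eqref{plain} is covered when $W=(1-\vartheta)\Ibb+\vartheta W'$, where $W'$ is stochastic, $\vartheta\in(0,1)$ is fixed, and $g(x)-\vartheta x$ is nondecreasing on $I$. We call such a coupling \emph{lazy}. The step is then the sum of the cubic $g(x)-\vartheta x$, the term $\vartheta W'\xbf$ and $\eta\bbf$. The calculation above applies to the cubic with $\lambda-\vartheta$ in place of $\lambda$. The linear term contributes $\vartheta$ to the gain and at most $\vartheta e_t$ to the change, so both bounds are unchanged.

For the matching lower bounds take $n=1$ and $\bbf=0$, and use the polynomial method \cite{beals}. Feed a circuit with $Q$ queries the two block encodings $\left(\begin{smallmatrix}x&y\\y&-x\end{smallmatrix}\right)$ with $y=\pm\sqrt{1-x^2}$. The real part of the average of the two outputs is a polynomial $P(x)$ of degree at most $Q$, within $\epsilon$ of $g^T$ on $I$. Bernstein's inequality gives
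\begin{align}
|P'(x)|\le3Q\max_I|P|\qquad\text{for }|x|\le1/4 .
\label{bernstein}
\end{align}
For $F=x^4$ we have $g=x-\beta x^3$. Put $r=(2\beta T)^{-1/2}$, with $T$ large. From $g(x)^{-2}\ge x^{-2}+2\beta$ we get $|g^T|\le r$ on $I$, while $g^T(r)\ge r(1-\beta r^2)^T\ge r/2$. If $\epsilon\le r/4$, then $P$ has slope at least $1/4$ somewhere in $[-r,r]$, and $\max_I|P|\le2r$. Hence $Q\ge1/(24r)$.

Next, call $F$ a \emph{double well} if $g$ is odd, $g(1/2)=1/2$, $g(x)>x$ on $(0,1/2)$, and $0\le g'\le\lambda:=g'(0)$ on $I$. For $\eta\le1/5$, the last two potentials in Table~\ref{tab} are double wells with $\lambda=1+\eta$. By Lemma~\ref{lem:poincare}, the functions
\begin{align}
\psi_k(s)=g^k(s/\lambda^k)
\end{align}
converge to an odd entire function $\psi$ with $\psi'(0)=1$ and $\psi(\lambda s)=g(\psi(s))$. On $\Rbb$ we have $|\psi|\le1/2$. Positive orbits of $g$ tend to $1/2$, so some $s>0$ has $\psi(s)>1/3$. For large $T$, the polynomial $P$ then rises by at least $1/6$ across $[-s\lambda^{-T},s\lambda^{-T}]$, and Eqn.~\eqref{bernstein} gives $Q=\Omega(\lambda^T)$. We have proved the following.

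\begin{theorem}[Quartic potentials]
\label{thm:quartic}
Let $F$ be a quartic with positive leading coefficient, let $\eta\max_IF''\le1$, and put $\lambda=1-\eta\min_\Rbb F''$. For every $W$ and $\bbf$ that keep $\mathscr D$ invariant, $T$ steps of Eqn.~\eqref{split} take
\[
\Oc\big(\sqrt T\log^4(1/\epsilon)\big)\ \text{queries if }\lambda\le1,\qquad\Oc\big(\lambda^T\log^4(1/\epsilon)\big)\ \text{queries if }\lambda>1,
\]
and $\poly(T,\max\{1,\lambda\}^T,\mathcal G,\log n,\log(1/\epsilon))$ gates. The same holds for Eqn.~\eqref{plain} with lazy coupling. Already for $n=1$, the potential $x^4$ needs $\Omega(\sqrt T)$ queries at precision $c/\sqrt T$, and every double well needs $\Omega(\lambda^T)$ queries at precision $1/4$.
\end{theorem}

In higher degree, we use the fact that a convex potential shrinks the range of the iterates. Let $F$ be nonconstant and convex on $I$, with $F'(x_*)=0$ for some $x_*\in I$. Let $g$ be nondecreasing on $I$ and let $\bbf=0$. With $u=x-x_*$, write
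\[
g(x)-x_*=c_1u+\sum_{k>m}c_ku^k,\qquad0\le c_1\le1 .
\]
Here $m=1$ if $c_1<1$, and otherwise $m+1$ is the order of the zero of $F'$ at $x_*$. Since $F'$ has no other zero in $I$, we have $|g(x)-x_*|\le|u|(1-c|u|^m)$ on $I$. Averaging preserves intervals, so all coordinates of $\xbf_t$ lie in $g^t(I)$. They are therefore within $r_t/2$ of $x_*$, where $r_t=K_3(t+1)^{-1/m}$ for a constant $K_3$. The vectors $\ybf_t=(\xbf_t-x_*)/r_t$ lie in $\mathscr D$ and satisfy
\[
\ybf_{t+1}=\frac{r_t}{r_{t+1}}\,W\Big(c_1\ybf_t+\sum_{k>m}c_kr_t^{k-1}\ybf_t^{\,k}\Big),
\]
with entrywise powers. This has the form \eqref{generic}, with monomials as the $g_k$ and $\Lambda_t=1+\Oc(1/(t+1))$. Two affine steps convert $\xbf_0$ to $\ybf_0$ and $\ybf_T$ to $\xbf_T$. Hence $S=T^{\Oc(1)}$, and Theorem~\ref{thm:generic} gives the next result.

\begin{theorem}[Convex potentials]
\label{thm:convex}
Let $F$ be a nonconstant polynomial that is convex on $I$ and has a critical point there. Let $\eta\max_IF''\le1$ and $\bbf=0$. For every $W$, $T$ steps of Eqn.~\eqref{split} take $T^{\Oc(1)}\log^4(1/\epsilon)$ queries and $\poly(T,\mathcal G,\log n,\log(1/\epsilon))$ gates. The exponent of $T$ depends on $F$ and $\eta$.
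\end{theorem}

\subsection{A type of potential for which coupling is expensive}
Let $F$ be a double well and let $\bbf=0$. Without coupling, $\Oc(\lambda^T)$ queries suffice at precision $1/4$. Indeed, $g^T$ extended by $\pm1/2$ outside $I$ is odd and $\lambda^T$-Lipschitz. Jackson's theorem gives an odd approximating polynomial of degree $\Oc(\lambda^T)$, which we apply by QSVT.

Now suppose that $F$ has no $x^4$ term. Then $g$ has no cubic term, and comparing coefficients in $\psi(\lambda s)=g(\psi(s))$ gives $\psi(s)=s+\Oc(s^5)$. We show that a graph makes the problem harder. We first find two matrices whose distance $\psi$ increases. From them we build a Boolean function that $k$ steps can evaluate and whose adversary bound exceeds $\lambda^k$. We then compose this function with itself.

\textbf{Two matrices.} For small $x>0$ let
\[
J=\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad A=\diag(0,x,0,1),\qquad A_t=A+t\begin{pmatrix}0&J\\J^\top&0\end{pmatrix}.
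\]
As one checks on monomials, the upper right block of $\frac d{dt}\psi(A_t)$ at $t=0$ is
\[
\frac1{\sqrt2}\begin{pmatrix}1&-[\psi](0,1)\\ [\psi](x,0)&[\psi](x,1)\end{pmatrix}.
\]
Multiplying on the left by the unit vector $(1,1)/\sqrt2$ gives
\[
\Big(1+\Oc(x^4),\ \ \tfrac12(\psi(1)-1)\,x+\Oc(x^2)\Big).
\]
Since $\psi(1)\le1/2$, this vector has norm greater than $1$ for small $x$. Fix such an $x$. Then $\|\psi(A_t)-\psi(A)\|>t=\|A_t-A\|$ for some $t>0$.

The matrices $A\oplus A_t$ and $A_t\oplus A$ are orthogonally similar. In an eigenbasis of the first, they are $\Sigma_0$ and $Y_0^\top\Sigma_0Y_0$, with $\Sigma_0$ diagonal and $Y_0$ orthogonal. The difference of their images under $\psi$ has a symmetric spectrum. Hence some real unit vector $\phi$ satisfies
\[
\phi^\top\big(Y_0^\top\psi(\Sigma_0)Y_0-\psi(\Sigma_0)\big)\phi>\|[Y_0,\Sigma_0]\| .
\]
The inequality is strict, so we may perturb $\Sigma_0$ until its diagonal entries have distinct nonzero absolute values. Set
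\[
\Sigma=\Sigma_0\oplus(-\Sigma_0),\qquad Y=Y_0\oplus Y_0^\top,\qquad\phi_-=\frac{(\phi,Y_0\phi)}{\sqrt2},\qquad\phi_+=Y\phi_-=\frac{(Y_0\phi,\phi)}{\sqrt2}.
\]
The functions $\psi_k$ are odd and converge to $\psi$. There is therefore $\gamma>1$ such that, for all large $k$,
\begin{align}
\phi_\pm^\top\psi_k(\Sigma)\phi_\pm=\pm a,\qquad 2a\ge\gamma^2\|[Y,\Sigma]\|,
\label{witness}
\end{align}
where $a=a(k)\le1/2$ is bounded away from zero.

\textbf{A Boolean function.} Let $\mu=\Sigma/(a\lambda^k)$. For large $k$, its $16$ distinct diagonal entries $\mu_r$ lie in $(-1,1)$. Fix a small tolerance $\tau>0$. A block of $m$ signs has \emph{type} $r$ if its mean is within $\tau$ of $\mu_r$. Define a partial function $h$ on $m'$ such blocks as follows. Its value is $\pm1$ if every block has a type and, for every $r$, the fraction of blocks of type $r$ is within $\tau$ of $(\phi_\pm)_r^2$. These two distributions differ by Eqn.~\eqref{witness}, so $h$ is well defined for small $\tau$.

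To bound $\mathrm{ADV}^\pm(h)$, regard each sign as the eigenvalue of the Pauli matrix $Z$ on a qubit. Let $\Pi_r$ project onto blocks of type $r$. Let $R_r$ be a real rotation with $R_r^\top ZR_r=\mu_rZ+\sqrt{1-\mu_r^2}\,X$. Define the contractions
\[
\mathcal V=\sum_r\ket r\otimes(R_r^\top)^{\otimes m}\Pi_r,\qquad\mathcal K=\mathcal V^\top(Y\otimes\Ibb)\mathcal V .
\]
For every position $q$ we have $\mathcal VZ_q=\big(\mu\otimes Z_q+\sqrt{1-\mu^2}\otimes X_q\big)\mathcal V$. Therefore
\begin{align}
\|[\mathcal K,Z_q]\|\le\|[Y,\mu]\|+\big\|\big[Y,\sqrt{1-\mu^2}\big]\big\|\le2\gamma^{-2}\lambda^{-k}+\Oc(\lambda^{-2k}).
\label{commutator}
\end{align}
Let $\Pi^\pm$ project onto $h^{-1}(\pm1)$, and take the adversary matrix $\Gamma=\Pi^+\mathcal K^{\otimes m'}\Pi^-$. The part of $\Gamma$ that joins strings differing at position $q$ is $(\Gamma-Z_q\Gamma Z_q)/2$. Its norm is at most $\|[\mathcal K,Z_q]\|/2$.

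On the other hand, $\|\Gamma\|$ can be made arbitrarily close to $1$. Put
\[
\Psi_\pm=\sum_r(\phi_\pm)_r\Pi_rR_r^{\otimes m}\ket{0^m}.
\]
By the law of large numbers, $\|\Psi_\pm\|\to1$ and $\|\mathcal V\Psi_\pm-\phi_\pm\otimes\ket{0^m}\|\to0$ as $m\to\infty$. Hence $\Psi_+^\top\mathcal K\Psi_-\to1$. First choose $m'$ so large that $m'$ independent samples from the distribution $(\phi_\pm)_r^2$ have the required frequencies with probability close to $1$. Then choose $m$ large. The vectors $\Psi_\pm^{\otimes m'}$ are now almost fixed by $\Pi^\pm$, and the matrix element of $\Gamma$ between them is close to $1$.

The error term in Eqn.~\eqref{commutator} does not depend on $\tau$, $m$ or $m'$. We may thus fix one large $k$ and conclude as follows.

\begin{lemma}
\label{lem:gadget}
There are $k$ and $\gamma>1$ such that, for every small $\tau>0$, some $m$ and $m'$ give $\mathrm{ADV}^\pm(h)\ge\gamma\lambda^k$.
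\end{lemma}

\textbf{The graph.} Define formulas on signs by $\Phi_0(z)=az$ and
\[
\Phi_{j+1}=\frac1{m'}\sum_{p=1}^{m'}g^k\Big(\frac1m\sum_{q=1}^m\Phi_j^{(p,q)}\Big),
\]
where the copies of $\Phi_j$ read disjoint inputs. Note that $g^k(a\mu_r)=\psi_k(\Sigma_{rr})$. Suppose that $\Phi_j$ is within $\zeta_j$ of $a\,h^{\circ j}$ on the domain of the $j$-fold composition $h^{\circ j}$. By Eqn.~\eqref{witness}, the same holds for $j+1$ with $\zeta_{j+1}=\lambda^k(\zeta_j+\tau)+8\tau$. Since $\zeta_0=0$, we can make $\zeta_j$ as small as we like by choosing $\tau$ after $j$.

Fix $l_0$ with $g^{l_0}(a)>0.45$. Write a given large $T$ as $1+kj+l$, where $l_0\le l<l_0+k$. For small enough $\tau$, the number $g^l(\Phi_j)$ has sign $h^{\circ j}$ and modulus at least $0.4$. Merge consecutive averages, and write $az=g(g^{-1}(a)z)$. The formula $g^l(\Phi_j)$ then consists of $T$ rounds. Each round applies $g$ and takes an average of $1$, $m$, $m'$ or $mm'$ terms. By duplicating subformulas, we give every average exactly $D_0$ terms, for any multiple $D_0$ of $mm'$.

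The formula is now a complete $D_0$-ary tree of depth $T$. Let $W$ give weight $1/(D_0+1)$ to each edge, with the remaining weight on loops at the root and the leaves. Start each leaf at $g^{-1}(a)$ times its input sign, and every other vertex at $0$. Let $\zeta'_t$ be the largest difference, over vertices of height $t$, between the value of Eqn.~\eqref{split} at time $t$ and the value of the subformula. Then $\zeta_0'=0$ and $\zeta'_{t+1}\le\lambda\zeta'_t+1/(D_0+1)$. For large $D_0$, the root at time $T$ has sign $h^{\circ j}$ and modulus at least $0.35$.

One query to the signs gives a block encoding of $\diag(\xbf_0)$. A constant number of Hadamard tests on a $1/4$-approximate block encoding of $\diag(\xbf_T)$ finds the sign at the root. By Lemmas~\ref{lem:gadget} and~\ref{lem:adv}, this takes $\Omega((\gamma\lambda^k)^j)$ queries. With $c=\log\gamma/(k\log\lambda)$, we have proved our last result.

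\begin{theorem}[Coupling can be exponentially expensive]
\label{thm:lower}
Let $F$ be a double well with no $x^4$ term, such as $8x^6/3-x^2/2$. Let $\bbf=0$ and $\epsilon=1/4$. For $W=\Ibb$, $T$ steps of Eqn.~\eqref{split} take $\Theta(\lambda^T)$ queries. There is $c>0$ such that, for every large $T$, they take $\Omega(\lambda^{(1+c)T})$ queries when $W$ is a symmetric random walk on a suitable tree.
\end{theorem}

\section{Discussion}
\label{sec:discussion}
\noindent\textbf{Input and output.} The upper bounds accept any block encoding of $\diag(\xbf_0)$, including the one that \cite{nghiem} obtains from a state-preparation circuit through \cite{rattew}. The hard instances of Theorem~\ref{thm:lower} have many coordinates of constant size, so they are not unit vectors. As in \cite{nghiem}, applying the output to the uniform superposition prepares the state proportional to $\xbf_T$, with success probability about $\|\xbf_T\|^2/n$.\\

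\noindent\textbf{Comparison to previous work.} For a quartic potential, the nested circuits of \cite{nghiem,qkan} use at least $3^T$ queries, whatever the step size. Theorem~\ref{thm:quartic} lowers this to $\widetilde\Oc(\sqrt T)$ in the convex case and to $\Oc((1+\eta)^T)$, at fixed precision, for the Allen--Cahn potential. It needs none of the linear dissipation assumed in \cite{rd}. The potential $x^4$ has none at the origin, and a double well is linearly unstable there. If the quartic is strongly convex and the coupling is lazy, Eqn.~\eqref{plain} contracts the maximum norm by $\lambda<1$. Taking $T=\Oc(\log(1/\epsilon))$ then block-encodes the minimizer of $f$ with $\poly(\mathcal G,\log n,\log(1/\epsilon))$ gates, whereas nesting costs at least a power of $1/\epsilon$.

Theorem~\ref{thm:lower} differs in kind from the bounds of \cite{liu,bw,ameri}. On every graph, the map $\xbf_0\mapsto\xbf_T$ is $\lambda^T$-Lipschitz in the maximum norm. Two fixed inputs whose outputs differ by a constant can therefore be told apart with $\Oc(\lambda^T)$ queries, and no argument based on one pair of trajectories can give more.\\

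\noindent\textbf{Comparison to classical methods.} Take the quartic double well, $W_{ij}=1/n$, $\bbf=0$ and $\xbf_0\in\{\pm1/2\}^n$. A coordinate of $\xbf_T$ reveals the sign of a bias of order $\lambda^{-T}$. For large $n$, a classical algorithm must read $\Omega(\lambda^{2T})$ entries to find this sign, so the worst-case saving in queries is at least quadratic. We do not claim an exponential quantum advantage. At a fixed time horizon, Monte Carlo methods also avoid the curse of dimensionality for Allen--Cahn equations \cite{beck}.\\

\noindent\textbf{Potential improvement.} Our quartic bounds are optimal in queries, but the gate counts are only polynomial in the query counts, and we have not tracked the dependence of the constants on $\eta$. For the sextic well, the true base of the exponential lies between $\lambda^{1+c}$ and the least gain of $g$, and we have not determined it. Theorem~\ref{thm:lower} is proved for Eqn.~\eqref{split} on trees of large degree. Bounded degree and the simultaneous step remain open.

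\section{Conclusion}
\label{sec:conclusion}
Gradient descent in the diagonal encoding need not be simulated one step at a time. Each final coordinate is given exactly by one symmetric linear system, and the cost of evaluating it is bounded through a factorization of the divided difference of a single step. For $x^4$ and the quartic double well, this cost matches the one-variable lower bound on every graph, up to logarithms in the first case. For a sextic double well, no algorithm can match it. Thus two coupled iterations with the same worst-case sensitivity to their initial point can have exponentially different quantum costs.

\begin{thebibliography}{99}
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.
\bibitem{rebentrost} P. Rebentrost, M. Schuld, L. Wossnig, F. Petruccione, and S. Lloyd. Quantum gradient descent and Newton's method for constrained polynomial optimization. New J. Phys. 21, 073023 (2019).
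\bibitem{kp} I. Kerenidis and A. Prakash. Quantum gradient descent for linear systems and least squares. Phys. Rev. A 101, 022316 (2020).
\bibitem{nghiem} N. A. Nghiem. Simple quantum gradient descent without coherent oracle access. arXiv:2412.18309.
\bibitem{qkan} P. Ivashkov, P.-W. Huang, K. Koor, L. Pira, and P. Rebentrost. QKAN: quantum Kolmogorov--Arnold networks with applications in machine learning and multivariate state preparation. arXiv:2410.04435.
\bibitem{rd} J.-P. Liu, D. An, D. Fang, J. Wang, G. H. Low, and S. Jordan. Efficient quantum algorithm for nonlinear reaction-diffusion equations and energy estimation. arXiv:2205.01141.
\bibitem{liu} J.-P. Liu, H. \O. Kolden, H. K. Krovi, N. F. Loureiro, K. Trivisa, and A. M. Childs. Efficient quantum algorithm for dissipative nonlinear differential equations. PNAS 118, e2026805118 (2021).
\bibitem{wuli} H.-C. Wu and X. Li. Sparse Carleman embeddings for nonlinear discrete dynamical systems. arXiv:2610.35824.
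\bibitem{pivot} K. Wang, Z. Jia, S. Veerapaneni, and Z. Ding. Quantum algorithms for nonlinear differential equations via pivot-shifted Carleman linearization. arXiv:2605.20071.
\bibitem{lian} Y. Li and D. An. Fast-forwarding quantum algorithms for weakly nonlinear dissipative differential equations and beyond. arXiv:2608.25822.
\bibitem{bravyi} S. Bravyi, A. Byrne, M. Zayats, and S. Zhuk. Quantum algorithms for stochastic nonlinear differential equations. arXiv:2606.08349.
\bibitem{bw} N. Br\"ustle and N. Wiebe. Quantum and classical algorithms for nonlinear unitary dynamics. arXiv:2407.07685.
\bibitem{ameri} A. Ameri, J. Carolan, A. M. Childs, and H. Krovi. Quantum lower bounds for simulating fluid dynamics. arXiv:2603.12161.
\bibitem{blanchet} J. Blanchet, Y. Hamoudi, M. Szegedy, and G. Wang. Quantum speedup of non-linear Monte Carlo problems. arXiv:2502.05094.
\bibitem{hmv} J. W. Helton, S. McCullough, and V. Vinnikov. Noncommutative convexity arises from linear matrix inequalities. J. Funct. Anal. 240, 105 (2006).
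\bibitem{fgg} E. Farhi, J. Goldstone, and S. Gutmann. A quantum algorithm for the Hamiltonian NAND tree. Theory Comput. 4, 169 (2008).
\bibitem{bjy} A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. arXiv:2311.15873.
\bibitem{laneve} L. Laneve. An adversary bound for quantum signal processing. arXiv:2506.20484.
\bibitem{ap} A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. Russian Math. Surveys 71, 605 (2016).
\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. J. ACM 48, 778 (2001).
\bibitem{rattew} A. G. Rattew and P. Rebentrost. Non-linear transformations of quantum amplitudes: exponential improvement, generalization, and applications. arXiv:2309.09839.
\bibitem{beck} C. Beck, F. Hornung, M. Hutzenthaler, A. Jentzen, and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of Allen--Cahn partial differential equations via truncated full-history recursive multilevel Picard approximations. J. Numer. Math. 28, 197 (2020).
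\bibitem{hls} P. H\o yer, T. Lee, and R. \v Spalek. Negative weights make adversaries stronger. STOC 2007.
\bibitem{kimmel} S. Kimmel. Quantum adversary (upper) bound. Chicago J. Theoret. Comput. Sci. (2013).
\bibitem{milnor} J. Milnor. \emph{Dynamics in One Complex Variable}, 3rd ed., Section 8. Princeton University Press (2006).
\bibitem{dl} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer (1993).
\end{thebibliography}

\appendix
\section{Preliminaries}
A unitary $U$ is an $\epsilon$-approximate block encoding of $A$ if $\|(\bra0\otimes\Ibb)U(\ket0\otimes\Ibb)-A\|\le\epsilon$. It is exact if $\epsilon=0$. When $A$ is Hermitian, conjugating $\ket0\!\bra1\otimes U+\ket1\!\bra0\otimes U^\dagger$ by a Hadamard gate on the new qubit gives a Hermitian unitary with the same block. To obtain the operator $B$ of Section~\ref{sec:main}, we add the index $j$ of an input entry bitwise into an ancilla register, apply this unitary to that register, undo the addition, and multiply by the known sign of the entry.

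\begin{lemma}[\cite{gslw}, Corollary 18 and Theorems 28, 30 and 41]
\label{lem:tools}
Products and linear combinations of block-encoded matrices can be block-encoded with one use of each. Moreover, the following hold.
\begin{enumerate}
\item If $A$ is Hermitian and $P$ is an odd real polynomial of degree $d$ with $|P|\le1$ on $[-1,1]$, then $\Oc(d)$ uses of a block encoding of $A$ give one of $P(A)$.
\item If $\|A\|\le0.9$ and $\alpha\ge1$, then $\Oc(\alpha\log(\alpha/\epsilon))$ uses of a block encoding of $A/\alpha$ give an $\epsilon$-approximate one of $A$.
\item If $\|A^{-1}\|\le\kappa$, then $\Oc(\kappa\log(\kappa/\epsilon))$ uses of a block encoding of $A$ give an $\epsilon$-approximate one of $A^{-1}/(4\kappa)$.
\item If $V$ is unitary and $\alpha\ge1$ is known, then $\Oc(\alpha)$ uses of an $\epsilon$-approximate block encoding of $V/\alpha$ give an $\Oc(\alpha\epsilon)$-approximate one of $V$.
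\end{enumerate}
Each use comes with a number of further gates that is linear in the number of ancillas.
\end{lemma}

For a partial function $h$ from strings of signs to signs, $\mathrm{ADV}^\pm(h)$ is the maximum of $\|\Gamma\|/\max_q\|\Gamma_q\|$ over nonzero real matrices $\Gamma$ with rows in $h^{-1}(1)$ and columns in $h^{-1}(-1)$. Here $\Gamma_q$ keeps the entries whose row and column differ at position $q$. The composition $h^{\circ j}$ is defined on those inputs for which every copy of $h$ receives a string in its domain.

\begin{lemma}[\cite{hls}; see \cite{kimmel} for partial functions]
\label{lem:adv}
Computing $h$ with bounded error takes $\Omega(\mathrm{ADV}^\pm(h))$ quantum queries, with an absolute implied constant. Moreover, $\mathrm{ADV}^\pm(h^{\circ j})\ge\mathrm{ADV}^\pm(h)^j$.
\end{lemma}

\begin{lemma}[Koenigs and Poincar\'e; see \cite{milnor}]
\label{lem:poincare}
Let $g$ be a polynomial with $g(0)=0$ and $g'(0)=\lambda>1$. Then $g^k(s/\lambda^k)$ converges locally uniformly to an entire function $\psi$ with $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\lambda s)=g(\psi(s))$.
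\end{lemma}

We also use two facts from approximation theory \cite{dl}. Bernstein's inequality states that a polynomial $P$ of degree $Q$ satisfies $|P'(x)|\le Q(1/4-x^2)^{-1/2}\max_I|P|$ inside $I$. Jackson's theorem states that a $K$-Lipschitz function on $[-1,1]$ is within $\Oc(K/Q)$ of a polynomial of degree $Q$.
\end{document}
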